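# Equilibrium Implies Accuracy for Two Traders with Small Trades and Conditionally Independent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frongillo, Neyman and Waggoner showed that two honest Bayesians with substitutable signals become accurate after a conversation whose length does not depend on how much they know. They asked when a market makes such a conversation an equilibrium. We study two strategic traders who bet on a binary event for $N$ rounds, without discounting. Each turn allows only buying or selling one lot of size $\eta$, or passing. For finite, conditionally independent signals and the logarithmic market maker, we prove that *every* Bayes–Nash equilibrium closes at a price within expected KL divergence $O(\eta^{1/3}+(\eta^2N)^{-1/3})$ of the pooled posterior. The bound does not depend on the signal sets or the prior, and it extends to approximate equilibria. Among market makers satisfying a regularity condition, this extended guarantee holds exactly for those that make conditionally independent signals substitutes. For approximate equilibria, it fails when $\eta^2N\to0$, and it can fail at every horizon if conditional independence is weakened to rectangle substitutes. The proof identifies the traders' limiting profits using Root's solution of the Skorokhod embedding problem.

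## 1. Introduction

Alice and Bob are trading on whether a drug will pass its clinical trial. Alice has studied the chemistry and Bob has studied the earlier trials. Neither can describe that knowledge to the market. They can only buy a little, sell a little, or wait. When the market closes, will the price reflect what they know together?

For cooperative experts there is a good answer. Aaronson [Aar05], making Aumann's theorem [Aum76] quantitative, showed that a bounded number of "low," "medium" and "high" messages brings two Bayesians close to agreement. Frongillo, Neyman and Waggoner [FNW21] showed that the agreed estimate is accurate if the signals satisfy a condition called *rectangle substitutes*. It is tempting to read the three messages as "sell," "pass" and "buy."

Traders, however, need not cooperate. If Alice starts buying, Bob can buy alongside her and take half of her profit. She may therefore bluff, or wait until it is too late for the price to reach the right level. Accordingly, [FNW21] closes by asking which information structures and markets make an accurate agreement protocol a Bayes–Nash equilibrium, and suggests that some form of substitutes should suffice. The equilibrium results for substitutes in [CDS+10, CW16] do not settle this, because there a trader can reveal her information and collect its full value in a single trade.

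We give an answer for two traders facing a standard market maker. When the signals are conditionally independent and the market is long enough, every equilibrium is an accurate agreement protocol, provided that the market maker treats such signals as substitutes.

### 1.1 Overview of approach and results

Throughout, there are two risk-neutral traders with finite signal sets, the event is binary, and the market maker satisfies a regularity condition (Definition 2.2). Each trader has $N$ turns and may trade one lot of $\eta$ shares per turn.

Section 3 contains our main result: **for conditionally independent signals and a market maker with diminishing returns, every $\delta$-equilibrium has error at most $2\delta+O(\eta^{1/3}+(\eta^2N)^{-1/3})$.** "Diminishing returns" means that conditionally independent signals are always substitutes under the market maker's scoring rule. The logarithmic and constant-product market makers qualify. The market maker need not know the prior, and the constant is independent of the information structure. Exact equilibria exist and are covered by $\delta=0$.

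The traders' profits add up to the total value of their information minus the error of the closing price. So it suffices to split the total value into two parts and show that each trader can secure one part against any strategy of the other. To find the split, we represent each signal as a Brownian motion stopped at a Root barrier, and imagine the two motions being revealed at equal speed. To secure her part, Alice follows Bob when he has exposed a large mispricing. Otherwise she reveals her own path at a pace matched to his.

Section 4 shows what happens outside these assumptions. For the quadratic and logarithmic market makers, **rectangle substitutes suffices for an approximate equilibrium in which the traders run the discretized agreement protocol and then trade to an accurate price**, in a market of suitable length. But **each of the following admits approximate equilibria whose error stays bounded away from zero as $\eta\to0$:**

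1. any market maker without diminishing returns, such as the quadratic one, for some conditionally independent signals and opening price;
2. any horizon with $\eta^2N\to0$, for any informative, non-degenerate, conditionally independent signals;
3. the logarithmic market maker at any horizon, for some signals satisfying rectangle substitutes.

In these examples the gain from deviating tends to zero. We do not claim that it is exactly zero.

### 1.2 Related Work

Besides [FNW21], Kong and Schoenebeck [KS23] prove that agreement implies aggregation for conditionally independent signals. Collina et al. [CGG+26] use a weak learning assumption, and Bedaywi et al. [BEHR26] efficiently construct useful protocols whenever a short one exists. These guarantees concern agents who follow the protocol.

For strategic traders, Chen et al. [CDS+10] show that conditional independence leads to truthful play in Hanson's logarithmic market [Han03]. Chen and Waggoner [CW16] characterize immediate revelation by strong substitutes. We borrow their view of the traders as dividing a fixed total value. Ostrovsky [Ost12] proves aggregation in every equilibrium of an infinite-horizon market scoring rule for separable securities. These results allow more than two traders, but let one trade move the price arbitrarily far, and Ostrovsky's gives no rate. Our theorem has three possible messages per turn, a deadline, and a rate that is uniform over signal sets.

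Gradual revelation by an insider goes back to Kyle [Kyl85]; see [BCW00] for competing Gaussian insiders. Without noise traders, random-walk revelation appears in zero-sum bidding games with one informed player [DS03, MD05, Dom07]. Alice's revealing trades build on that idea. Our game has two informed players and is not zero-sum. The main task is to show that it behaves like a constant-sum game.

The embedding we use is due to Root [Roo69] and Rost [Ros76]. Our potential function is inspired by Cox and Wang's dual proof of its optimality [CW13]. Skorokhod embeddings have also been used to analyze contests [SS13] and option pricing with insider information [ACH16].

## 2. Preliminaries

### 2.1 Information Structures

An *information structure* is a joint distribution of an outcome $Y\in\{0,1\}$, a signal $\sigma$ for Alice and a signal $\tau$ for Bob. Both signals take finitely many values. Following [FNW21], subscripts on $\mu$ indicate what an expectation of $Y$ is conditioned on. Thus $\mu_{\sigma\tau}=\mathbb E[Y\mid\sigma,\tau]$, $\mu_{S\tau}=\mathbb E[Y\mid\sigma\in S,\tau]$, and $\mu_\varnothing=\mathbb E[Y]$.

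The structure is *conditionally independent* if $\sigma$ and $\tau$ are independent given $Y$. It is *non-degenerate* if $0<\mu_\varnothing<1$ and each signal value has positive probability under both outcomes. A signal is *informative* if it is not independent of $Y$.

Let $G:[0,1]\to\mathbb R$ be strictly convex, with Bregman divergence $D_G(y\|x)=G(y)-G(x)-(y-x)G'(x)$. An estimate $\hat\mu$ is *$\epsilon$-accurate* if $\mathbb E[D_G(\mu_{\sigma\tau}\|\hat\mu)]\le\epsilon$. Two estimates *$\epsilon$-agree* if their average divergence to their midpoint has expectation at most $\epsilon$.

We often use the Pythagorean theorem for Bregman divergences (see [FNW21]). If $B=\mathbb E[A\mid\mathcal F]$ and $C$ is $\mathcal F$-measurable, then
$$\mathbb E[D_G(A\|C)]=\mathbb E[D_G(A\|B)]+\mathbb E[D_G(B\|C)].$$

**Definition 2.1** ([FNW21], in an equivalent form). A structure satisfies *rectangle substitutes* with respect to $G$ if, conditional on any event $\{\sigma\in S,\tau\in T\}$ of positive probability,
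$$\mathbb E[G(\mu_{\sigma\tau})-G(\mu_{S\tau})]\le\mathbb E[G(\mu_{\sigma T})-G(\mu_{ST})].$$

### 2.2 Markets with Small Trades

A share pays $Y$. The market maker uses the cost function $G^*(Q)=\max_{p\in[0,1]}(pQ-G(p))$, where $Q$ is the number of outstanding shares [Han03, ACV13]. The price is $(G^*)'(Q)$. A trader who moves $Q$ to $Q'$ earns
$$Y(Q'-Q)-G^*(Q')+G^*(Q).$$

The market opens at a price $p_0\in(0,1)$, that is, at $Q_0=G'(p_0)$. In each of $N$ rounds, first Alice and then Bob publicly changes $Q$ by $-\eta$, $0$ or $\eta$, where $0<\eta\le1$. Strategies may use private randomness.

Let $u_A,u_B$ be the expected total profits. A profile is a *$\delta$-equilibrium* if neither trader can gain more than $\delta$ by deviating. The game is finite, so a $0$-equilibrium, i.e. a Bayes–Nash equilibrium, exists.

Define the *total value* and the *error* by
$$V=\mathbb E[D_G(\mu_{\sigma\tau}\|p_0)],\qquad \mathrm{Err}=\mathbb E[G(\mu_{\sigma\tau})+G^*(Q_{\rm end})-\mu_{\sigma\tau}Q_{\rm end}]\ge0 .$$
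When the closing price $p_{\rm end}$ lies in $(0,1)$, as it always does in Section 3, $\mathrm{Err}=\mathbb E[D_G(\mu_{\sigma\tau}\|p_{\rm end})]$. Profits telescope, so
$$u_A+u_B=V-\mathrm{Err}.\tag{1}$$

### 2.3 Market Makers with Diminishing Returns

It is convenient to work in log-odds. Put
$$p(r)=\frac1{1+e^{-r}},\qquad w(r)=\sqrt{p(r)(1-p(r))}=\frac1{2\cosh(r/2)},$$
$$\varphi(p)=p^2(1-p)^2G''(p),\qquad \omega(r)=\frac{\varphi(p(r))}{w(r)}.$$
The function $\varphi$ measures the value of a weak signal to someone whose belief is $p$.

**Definition 2.2.** $G$ is *regular* if:

- it is continuous on $[0,1]$ and smooth on $(0,1)$, with $\inf G''>0$;
- $\omega$ is bounded, and its first three derivatives are $O(\omega)$.

It has *diminishing returns* if $\varphi$ is concave.

The following three standard market makers are regular.

| Market maker | $G(p)$ | $\omega$ | Diminishing returns |
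|---|---|---|---|
| Logarithmic | $p\ln p+(1-p)\ln(1-p)$ | $w$ | yes |
| Constant-product | $-2\sqrt{p(1-p)}$ | $1/2$ | yes |
| Quadratic | $p^2$ | $2w^3$ | no |

**Proposition 2.3.** *A regular $G$ has diminishing returns if and only if every conditionally independent structure satisfies rectangle substitutes with respect to $G$.*

Unless stated otherwise, constants $c,C>0$ and those hidden in $O(\cdot)$ depend only on $G$ and $p_0$.

### 2.4 Signals as Stopped Brownian Motions

A *Brownian signal* is a process $Z_t=B_t+(Y-\frac12)t$, where $B$ is a standard Brownian motion independent of $Y$. The log-likelihood ratio of its path up to a finite stopping time is its final position. A *barrier* is a nonempty finite union of half-lines $[t_i,\infty)\times\{z_i\}$. We use the following case of the Root–Rost embedding.

**Lemma 2.4.** *Let $L$ be the log-likelihood ratio of a signal in a non-degenerate structure. There is a barrier whose hitting time $\theta$ by $(t,Z_t)$ is finite and for which $(Y,Z_\theta)$ has the law of $(Y,L)$. Until time $\theta$, the path stays between the extreme values of $L$.*

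Both results are proved in Appendix A.

## 3. Results for Long Markets

### 3.1 Equilibrium Implies Accuracy

**Theorem 3.1.** *Let $G$ be regular with diminishing returns. For every conditionally independent structure, every $\delta$-equilibrium satisfies*
$$\mathrm{Err}\le2\delta+C\left(\eta^{1/3}+(\eta^2N)^{-1/3}\right),$$
*where $C$ depends only on $G$ and $p_0$.*

The work is in the following lemma.

**Lemma 3.2.** *Let $G$ be as above. For every non-degenerate, conditionally independent structure there are $v_A,v_B\ge0$ with $v_A+v_B=V$ and the following property. Against every strategy of Bob, Alice has a reply earning at least*
$$v_A-O\left(\eta^{1/3}+(\eta^2N)^{-1/3}\right).$$
*The same holds for Bob with $v_B$.*

*Proof of Theorem 3.1.* Suppose the structure is non-degenerate. In a $\delta$-equilibrium, each trader earns at least the amount in Lemma 3.2 minus $\delta$. Add the two bounds and apply (1).

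A degenerate conditionally independent structure is a limit of non-degenerate ones on the same signal sets. For fixed $\eta$ and $N$, profits and error are continuous in the structure, uniformly over strategies. So a $\delta$-equilibrium is a $(\delta+o(1))$-equilibrium of the approximating games, and the bound passes to the limit. ∎

**Corollary 3.3.** *Let $G$ be as above and $0<\epsilon<1$. There are $\eta=\Theta(\epsilon^3)$ and $N=O(\epsilon^{-9})$ such that, for every conditionally independent structure, every Bayes–Nash equilibrium ends with an $\epsilon$-accurate price. The traders' final expectations are also $\epsilon$-accurate, and they $\epsilon$-agree.*

*Proof.* The claim about the price follows from Theorem 3.1. Each trader knows the closing price. By the Pythagorean theorem, a trader's final expectation $\hat\mu$ therefore satisfies
$$\mathbb E[D_G(\mu_{\sigma\tau}\|\hat\mu)]+\mathbb E[D_G(\hat\mu\|p_{\rm end})]\le\epsilon.$$
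The first term gives accuracy. The second gives agreement, because the midpoint of two estimates minimizes their average divergence to a common point. ∎

**Remark 3.4.** In the non-degenerate case, the same argument shows that equilibrium profits converge to $(v_A,v_B)$ as $\delta,\eta\to0$ and $\eta^2N\to\infty$. Theorem 3.1 also holds for coarse correlated equilibria whose recommendations are independent of the signals and outcome: apply Lemma 3.2 to the opponent's marginal strategy.

### 3.2 Dividing the Value

Let $\ell_0$ be the log-odds of $\mu_\varnothing$. Represent Alice's signal by a Brownian signal $X$, shifted to start at $\ell_0$ and stopped at the time $\theta_A$ when it hits a barrier $\mathcal B_A$. Represent Bob's by $Z$, started at $0$, with barrier $\mathcal B_B$ and hitting time $\theta_B$. The two motions are independent given $Y$.

Someone who watches both at once has log-odds $\Lambda_t=X_{t\wedge\theta_A}+Z_{t\wedge\theta_B}$. We credit each trader with the value that their own motion delivers to this observer, together with half of the opening mispricing:
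$$v_i=\tfrac12D_G(\mu_\varnothing\|p_0)+\tfrac12\,\mathbb E\int_0^{\theta_i}\varphi(p(\Lambda_t))\,dt,\qquad i\in\{A,B\}.\tag{2}$$

The martingale $p(\Lambda_t)$ has quadratic variation $w(\Lambda_t)^4(\mathbf 1_{t<\theta_A}+\mathbf 1_{t<\theta_B})\,dt$. By Itô's formula, the two integral terms in (2) add up to $\mathbb E[G(\mu_{\sigma\tau})]-G(\mu_\varnothing)$. Hence $v_A+v_B=V$.

### 3.3 Securing a Share

Fix Bob's strategy. Let $a(r)=\omega(r)/w(r)=\frac{d}{dr}G'(p(r))$. This is the number of shares needed per unit change in the log-odds of the price.

**Algorithm 3.5 (Alice's reply).** Alice privately samples the path $(X_t)_{t\le\theta_A}$, conditioned on $X_{\theta_A}-\ell_0$ being the log-likelihood ratio of her signal. She can do this because that conditional law does not depend on $Y$. She keeps a clock $s$, initially $0$. On each turn she computes:

- $x=X_s$, the log-likelihood ratio $y$ of Bob's trades so far under his strategy, and $\ell=x+y$;
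- the log-odds $q$ of the price, and the values $q_\uparrow,q_\downarrow$ that it would take after buying or selling a lot;
- the *gap* $d=\ell-q$ and the *tick* $h=\eta/a(q)$.

She then does one of two things.

1. **Follow.** If $|d|>\eta^{-1/3}h$, she buys if $d>0$ and sells if $d<0$.
2. **Reveal.** Otherwise she advances her clock until $X_s+y$ reaches $q_\uparrow+|d|$ or $q_\downarrow-|d|$. She buys in the first case and sells in the second. If the clock reaches $\theta_A$ first, she *retires* and never trades again.

A revealing trade leaves the size of the gap unchanged. To see why this is the right choice, measure distances in ticks and approximate the divergence by squared distance. A trade by Bob that leaves a gap $d$ earns him at most $1+2|d|$. Alice's revealing trade earns $1+2|d|$, and the variance that it uses up is also $1+2|d|$. She is therefore paid in full for what she reveals, and she keeps pace with Bob. When the gap is large, she keeps pace just by following.

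It remains to account for the harm that Bob's revelations do to her future profits. We construct a shadow price $\kappa$: each unit that Bob earns costs Alice $\kappa$, and each unit of her own information is worth $1-\kappa$ to her. Diminishing returns gives $0\le\kappa\le\frac12$. In a revealing round she earns $1$ and is charged $(1-\kappa)+\kappa$. In a following round she earns $1$ and is charged at most $2\kappa$. So her profit plus the value of her remaining position does not fall, up to small errors. The shape of Root's barrier makes the initial value of that position exactly $v_A$.

The complete proof of Lemma 3.2 is in Appendix B.

## 4. Results for Other Markets and Information Structures

In this section $G$ is regular but need not have diminishing returns.

### 4.1 Agreement Protocols as Approximate Equilibria

In a short market, a trader who copies the other takes half of the profit.

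**Lemma 4.1.** *Consider $n$ consecutive rounds during which the net numbers of lots bought by Alice and by Bob, counted from the first of these rounds, never differ by more than $2$. Their profits from these rounds differ by $O(\eta+\eta^2n)$.*

*Proof.* The difference is $\eta\sum_i\varepsilon_i(Y-\bar p_i)$. Here $\bar p_i$ is the average price of the $i$th trade (the current price for a pass), and $\varepsilon_i\in\{-1,0,1\}$ is its direction, negated for Bob. Partial sums of the $\varepsilon_i$ are at most $2$ in absolute value. Since $\inf G''>0$, we have $|\bar p_{i+1}-\bar p_i|=O(\eta)$. Summation by parts gives the claim. ∎

Let $\Pi$ be a deterministic protocol with $m\ge1$ rounds of three-valued messages. The profile *talk, then trade* is as follows.

- For $m$ rounds the traders run $\Pi$, encoding messages as trades. Let $\mu_A$ be Alice's resulting expectation.
- Afterward, Bob always repeats Alice's latest trade.
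- Alice trades toward $G'(\mu_A)$ whenever $Q$ is more than $2\eta$ away from it, and otherwise passes. If Bob ever fails to repeat her trade, she repeats his latest trade from then on.

**Theorem 4.2.** *Consider any information structure on which $\Pi$ makes Alice $\alpha$-accurate, and let $N\ge4m$. Then talk, then trade has error at most $\alpha+O(\eta m+1/(\eta N))$. It is a $\delta$-equilibrium with*
$$\delta=\alpha/2+O\left(\eta m+\eta^2N+1/(\eta N)\right).$$

*Proof.* On the path of play, Alice can predict $Q_{\rm end}$ once $\Pi$ ends. Hence
$$\mathrm{Err}\le\alpha+\mathbb E[G(\mu_A)+G^*(Q_{\rm end})-\mu_AQ_{\rm end}].$$
The bracket is at most $2\eta$ if $Q_{\rm end}$ is within $2\eta$ of $G'(\mu_A)$.

Otherwise the traders moved in one direction throughout the second phase, say upward, and $Q_{\rm end}-Q_0\ge\eta N$. Let $q$ be the closing log-odds. Since $a(r)=O(e^{|r|/2})$, we have $\eta N=O(e^{q/2})$. The bracket is then at most
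$$\int_q^\infty(1-p(r))a(r)\,dr=O(e^{-q/2})=O(1/(\eta N)).$$

If at least one trader follows the profile, Lemma 4.1 applies to the second phase. By (1), each trader then earns half of $V$ minus the resulting error, up to $O(\eta m+\eta^2N)$. A deviation can at best reduce the error to zero, which gives the value of $\delta$. ∎

**Corollary 4.3.** *Let $G$ be quadratic or logarithmic, and let $\epsilon>0$. There are $\eta$ and $N$ such that, for every structure satisfying rectangle substitutes with respect to $G$, running the discretized agreement protocol and then trading is an $\epsilon$-equilibrium with error at most $\epsilon$.*

*Proof.* For these two choices of $G$, [Aar05, FNW21] show that under rectangle substitutes the discretized protocol reaches accuracy $\alpha$ in $m=\mathrm{poly}(1/\alpha)$ rounds of three-valued messages. Take $\alpha=\epsilon/2$, $N=\lceil\eta^{-3/2}\rceil$ and $\eta$ small. ∎

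### 4.2 Inaccurate Approximate Equilibria

**Theorem 4.4.** *In each case below, for all $\eta$ and $N$ there is a $\delta$-equilibrium with $\mathrm{Err}\ge c>0$. Constants may depend on the information structure, but not on $\eta$ or $N$.*

1. *$G$ is regular without diminishing returns, the opening price and a conditionally independent structure are suitably chosen, and $\delta=O(\eta)$.*
2. *$G$ is regular, the structure is any non-degenerate conditionally independent one with both signals informative, and $\delta=O(\eta+\eta^2N)$.*
3. *$G$ is logarithmic, $p_0=\frac12$, a structure satisfying rectangle substitutes is suitably chosen, and $\delta=O(\eta)$.*

In each construction, the traders wait until slightly too late, announce their signals, and share the profit. The cases differ in the threat that deters early trading. We give the proof in Appendix C.

Combining Theorem 3.1, Theorem 4.4(1) and Proposition 2.3 gives a characterization.

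**Corollary 4.5.** *For regular $G$, the following are equivalent.*

1. *Every conditionally independent structure satisfies rectangle substitutes with respect to $G$.*
2. *For every conditionally independent structure and opening price, the largest error of a $\delta$-equilibrium tends to zero as $\delta\to0$, $\eta\to0$ and $\eta^2N\to\infty$.*

## 5. Connections to Market Design

For a fixed information structure and small lots, honest traders need only $N\gg1/\eta$ rounds to move the price to the right place. Under the hypotheses of Theorem 3.1, the corresponding threshold for all approximate equilibria is $1/\eta^2$. This is the time a random walk needs to cover the same distance. Below it, copying is almost free, and the threat of being copied can keep a trader waiting. Above it, she can hide her direction in a random walk, and the threat loses its force.

Three questions remain. We do not know whether Theorem 4.4 holds for exact equilibria. Our use of Root's barrier is one-dimensional, so events with three or more outcomes need another idea. Finally, with three or more traders a follower receives less than half of the profit, and our accounting no longer balances.

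## A. Details Omitted From Section 2

*Proof of Lemma 2.4.* Let $L$ take the values $z_1<\dots<z_m$, with probabilities $\nu_i$ given $Y=0$. Then $\sum\nu_ie^{z_i}=1$. If $m=1$, stop at once. Otherwise $z_1<0<z_m$.

Set $t_1=t_m=0$. For $(t_2,\dots,t_{m-1})\in[0,\infty]^{m-2}$, let $\pi_i$ be the probability, given $Y=0$, of stopping at $z_i$. Optional stopping gives $\sum\pi_ie^{z_i}=1$. Lowering $t_i$ cannot increase $\pi_l$ for $l\ne i$.

The $\pi_i$ are continuous in the $t_i$, because the stopping location is almost surely unchanged by sufficiently small perturbations of them. Indeed, the exit time from $(z_1,z_m)$ is finite, and the path almost surely avoids each tip $(t_i,z_i)\neq(0,0)$. If $(0,0)$ is a tip, the path returns to $0$ at arbitrarily small times.

The set of vectors with $\pi_i\le\nu_i$ for all $1<i<m$ is compact and contains $(\infty,\dots,\infty)$. Choose a vector in it minimizing $\sum\arctan t_i$. Suppose that $\pi_i<\nu_i$ for some $1<i<m$. Then $t_i=0$, since otherwise we could lower it.

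If $z_i\ge0$, the path never reaches $z_m$, so $\pi_m=0$ and
$$0=\sum_l(\pi_l-\nu_l)e^{z_l}=\sum_{l>1}(\pi_l-\nu_l)(e^{z_l}-e^{z_1})<0.$$
The case $z_i\le0$ gives a symmetric contradiction. Thus $\pi_i=\nu_i$ for $1<i<m$. The two constraints $\sum\pi_i=\sum\pi_ie^{z_i}=1$ give equality for $i=1,m$ too. Multiplying by $e^{z_i}$ gives the law under $Y=1$. ∎

**A change of measure.** Write $\hat{\mathbb E}$ for expectation when $X$ and $Z$ are independent Brownian motions *without drift*. Suppose an observer with log-odds $\ell$ watches Brownian signals until finite stopping times of total length $u$, and ends with log-odds $\ell'$. By Girsanov's theorem, the density of the true law of the observations is $e^{-u/8}w(\ell)/w(\ell')$. So for a bounded function $F$ of the observations,
$$\mathbb E[w(\ell')F]=w(\ell)\,\hat{\mathbb E}[e^{-u/8}F].\tag{3}$$

Let $\mathcal L\psi=\frac12\psi''-\frac18\psi$. For $\psi\in C^2$ with $\psi$ and $\mathcal L\psi$ bounded, Dynkin's formula says
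$$\psi(Z_0)-\hat{\mathbb E}[e^{-u/8}\psi(Z_u)]=-\hat{\mathbb E}\int_0^ue^{-t/8}\mathcal L\psi(Z_t)\,dt.\tag{4}$$

Put $j=-\mathcal L\omega$. Regularity makes $\omega$ and $j$ bounded and Lipschitz. Direct differentiation gives
$$j(r)=-\tfrac12w(r)^3\varphi''(p(r)).$$
Thus diminishing returns is equivalent to $j\ge0$.

*Proof of Proposition 2.3.* Take a non-degenerate conditionally independent structure, represented as in Section 3.2. By Itô's formula and (3),
$$\mathbb E[G(\mu_\sigma)]-G(\mu_\varnothing)=\tfrac12w(\ell_0)\,\hat{\mathbb E}\int_0^{\theta_A}e^{-t/8}\omega(X_t)\,dt,$$
$$\mathbb E[G(\mu_{\sigma\tau})-G(\mu_\tau)]=\tfrac12w(\ell_0)\,\hat{\mathbb E}\int_0^{\theta_A}e^{-(t+\theta_B)/8}\omega(X_t+Z_{\theta_B})\,dt.$$
By (4), the first quantity minus the second equals
$$\tfrac12w(\ell_0)\,\hat{\mathbb E}\int_0^{\theta_A}\!\!\int_0^{\theta_B}e^{-(t+t')/8}j(X_t+Z_{t'})\,dt'\,dt.\tag{5}$$

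If $j\ge0$, this is nonnegative. The resulting inequality extends to degenerate structures by continuity. It extends to all rectangles because conditioning on a rectangle preserves conditional independence.

If instead $j(\ell_0)<0$ for some $\ell_0$, then (5) is negative for that prior and any informative signals with sufficiently small log-likelihood ratios. ∎

## B. Details Omitted From Section 3

We prove Lemma 3.2 for Alice. Pair each of her turns with the preceding turn of Bob, inserting a pass by Bob at the start. The proof for Bob is identical, without the inserted pass.

Alice can always earn $0$, and $v_A\le V=O(1)$. We may therefore assume that $\eta$ is below a small constant. Put $\Delta=\eta^{2/3}$.

Since $\varphi$ is positive and concave, $\varphi(p)\ge cp(1-p)$. Hence $c\le a\le C/w$. In particular, $G'$ maps $(0,1)$ onto $\mathbb R$, so prices stay in $(0,1)$. The functions $\ln a$, $\ln\omega$ and $\ln w$ are Lipschitz. It follows that $h=O(\eta)$ and that one lot moves $q$ by $(1+O(\eta))h$.

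To someone with log-odds $\ell$, a trade from $q$ to $q'$ has expected profit $\int_q^{q'}(p(\ell)-p(r))a(r)\,dr$. We will repeatedly use the identity
$$p(\ell)-p(r)=2w(\ell)w(r)\sinh\tfrac{\ell-r}2.\tag{6}$$

### B.1 The shadow price

Start driftless motions at $X_0=x$ and $Z_0=z$. Let $\theta$ be the first $t\ge0$ such that $(s+t,X_t)\in\mathcal B_A$ or $(s+t,Z_t)\in\mathcal B_B$. Define
$$k(s,x,z)=\hat{\mathbb E}\int_0^\theta e^{-t/4}j(X_t+Z_t)\,dt.$$

**Lemma B.1.** *With constants independent of the barriers:*

1. *$0\le k(s,x,z)\le\omega(x+z)/2$, and $k=0$ if $(s,x)\in\mathcal B_A$ or $(s,z)\in\mathcal B_B$.*
2. *$|k(s,x,z)-k(s',x',z')|=O(|x-x'|+|z-z'|+\sqrt{|s-s'|})$.*
3. *For every finite stopping time $u$,*
$$k(s,x,z)\le\hat{\mathbb E}\left[\int_0^ue^{-t/4}j(X_t+Z_t)\,dt+e^{-u/4}k(s+u,X_u,Z_u)\right],$$
*with equality if $u\le\theta$.*

*Proof.* We have $k\ge0$ because $j\ge0$. Dynkin's formula for the pair $(X,Z)$ gives
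$$2k(s,x,z)=\omega(x+z)-\hat{\mathbb E}[e^{-\theta/4}\omega(X_\theta+Z_\theta)].$$
This proves part 1. In part 3, the strong Markov property gives equality for $u\wedge\theta$. Since $k$ vanishes at time $\theta$, passing to $u$ only adds nonnegative terms.

For part 2, we may assume $|s-s'|\le1$. Drive both starting points by the same Brownian increments. Since $j$ is bounded and Lipschitz, it suffices to bound $\hat{\mathbb E}|e^{-H/4}-e^{-H'/4}|$, where $H,H'$ are the two hitting times of one barrier, say $\mathcal B_A$.

At time $H$, the first path is on some half-line of the barrier. From time $H+|s-s'|$ onward, that half-line also stops the second path. At that time, the second path's expected distance from it is at most $|x-x'|+\sqrt{|s-s'|}$. The time $H_r$ to hit a point at distance $r$ satisfies $\hat{\mathbb E}[1-e^{-H_r/4}]=1-e^{-r/\sqrt2}\le r$. Hence
$$\hat{\mathbb E}(e^{-H/4}-e^{-H'/4})^+\le|s-s'|/4+|x-x'|+\sqrt{|s-s'|}.$$
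The other direction is symmetric. ∎

Let $H$ again be the first $t$ with $(s+t,X_t)\in\mathcal B_A$. We also need the bounded function
$$f(s,x,\lambda)=\tfrac12\hat{\mathbb E}\int_0^He^{-t/8}\big[\omega(X_t+\lambda)-k(s+t,X_t,\lambda)\big]dt.$$

### B.2 The potential

For the analysis, continue $X$ beyond $\theta_A$ as a Brownian signal. Let Alice finish her last revealing turn, including its trade, before retiring. This changes her profit by at most $\eta$. Call her *active* until she retires.

Let Charlie be an observer who sees all trades and also Alice's path up to her current clock. A history imposes one condition on Bob's signal and private randomness, and a separate condition on Alice's path up to a stopping time. So given $Y$ and Charlie's information, the rest of $X$ is a Brownian signal independent of Bob's signal and randomness. In particular, Charlie's log-odds are $\ell=x+y$.

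Let $L$ be the log-likelihood ratio of Bob's signal. Let $\rho(\lambda)$ be the geometric mean of the probabilities of $L=\lambda$ given Charlie's information and $Y=1$ or $Y=0$. These two probabilities are $e^{\pm(\lambda-y)/2}\rho(\lambda)$. Therefore
$$\sum_\lambda\rho(\lambda)e^{\pm(\lambda-y)/2}=1,\qquad\sum_\lambda\rho(\lambda)\le1,\qquad\mathbb P[L=\lambda\mid\text{Charlie}]=\frac{w(\ell)\rho(\lambda)}{w(x+\lambda)}.\tag{7}$$
Neither $y$ nor $\rho$ changes on Alice's turns.

For a continuous weight $\kappa:\mathbb R\to[0,1]$, define
$$D^\kappa(\ell\|q)=\int_q^\ell\kappa(r)(p(\ell)-p(r))a(r)\,dr.$$
This is the Bregman divergence from $p(\ell)$ to $p(q)$ of a convex function with second derivative $\kappa G''$. So it obeys the Pythagorean theorem.

In the current state, take
$$\kappa(r)=k(s,x,r-x)/\omega(r)\in[0,\tfrac12].$$
Let $\hat\kappa\equiv\frac12$ until Alice's first revealing turn, and $\hat\kappa=\kappa$ after it. While she is active, the potential is $W=W^{\rm Bob}+W^{\rm Alice}+W^{\rm gap}$, where
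$$W^{\rm Bob}=\mathbb E[D^\kappa(x+L\|\ell)\mid\text{Charlie}],$$
$$W^{\rm Alice}=\mathbb E[w(x+L)f(s,x,L)\mid\text{Charlie}],$$
$$W^{\rm gap}=D^{\hat\kappa}(\ell\|q).$$
After she retires, $W=0$.

We need a second expression for the first two terms. Let
$$g(z)=e^{-|z|/2},\qquad R(z)=g(y-z)-\sum_\lambda\rho(\lambda)g(\lambda-z).$$
By (7), $R(z)=\sum_\lambda\rho(\lambda)(2\sinh\frac{\lambda-z}2)^+$ for $z\ge y$. For $z\le y$ the same holds with $\lambda-z$ negated. Thus $R\ge0$ and $\int R\le4$. Write $\langle\cdot,\cdot\rangle$ for the integral of a product over $\mathbb R$. Then (6) and (7) give
$$W^{\rm Bob}+W^{\rm Alice}=w(\ell)\,\Phi(s,x),\qquad\Phi(s,x)=\langle k(s,x,\cdot),R\rangle+\sum_\lambda\rho(\lambda)f(s,x,\lambda).\tag{8}$$

For bounded Lipschitz $\psi$, the convolution $\psi*g$ is bounded and $C^2$, and
$$\mathcal L(\psi*g)=-\psi/2,\qquad\langle\psi,R\rangle=(\psi*g)(y)-\sum_\lambda\rho(\lambda)(\psi*g)(\lambda).\tag{9}$$
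The only bounded solution of $\mathcal L\psi=0$ is zero, so $j*g=\omega/2$.

### B.3 The initial value

**Claim B.2.** *Initially $W=v_A$.*

*Proof.* Initially $W^{\rm gap}=\frac12D_G(\mu_\varnothing\|p_0)$. Start $X$ at $\ell_0$ and $Z$ at $0$. By (2), (3) and (8), we must show that
$$2\Phi(0,\ell_0)=\hat{\mathbb E}\int_0^{\theta_A}e^{-(t+t\wedge\theta_B)/8}\,\omega(X_t+Z_{t\wedge\theta_B})\,dt.\tag{10}$$

At the start, $y=0$ and $\rho(\lambda)=\hat{\mathbb E}[e^{-\theta_B/8};Z_{\theta_B}=\lambda]$. So (9) and (4) give
$$2\langle k(0,\ell_0,\cdot),R\rangle=\int_0^\infty e^{-v/8}\,\hat{\mathbb E}[k(0,\ell_0,Z_v);\,v<\theta_B]\,dv.$$

Fix $v$ and condition on the path of $Z$ up to time $v<\theta_B$. For $t<\theta_B-v$, the point $(t,Z_{v+t})$ is outside $\mathcal B_B$. Otherwise $(v+t,Z_{v+t})$ would be in $\mathcal B_B$ too, since a barrier consists of forward half-lines. So Lemma B.1(3) holds with equality for the motions $(X_t,Z_{v+t})$ and the time $u=\theta_A\wedge(\theta_B-v)$. Substitute that equality into the last display. It produces a terminal term and an integral term.

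The terminal term vanishes when $u=\theta_A$. In the remaining case, the change of variable $t=\theta_B-v$ shows that it contributes
$$\hat{\mathbb E}\int_0^{\theta_A\wedge\theta_B}e^{-(t+\theta_B)/8}k(t,X_t,Z_{\theta_B})\,dt.$$
The integrand is zero for $t\ge\theta_B$, so we may change the upper limit to $\theta_A$.

With $t'=v+t$, the integral term contributes
$$\hat{\mathbb E}\int_0^{\theta_A}e^{-t/8}\int_{t\wedge\theta_B}^{\theta_B}e^{-t'/8}j(X_t+Z_{t'})\,dt'\,dt.$$
Apply (4) to $Z$, conditionally on $X$. This contribution becomes the right side of (10) minus
$$\hat{\mathbb E}\int_0^{\theta_A}e^{-(t+\theta_B)/8}\omega(X_t+Z_{\theta_B})\,dt.$$

Adding the two contributions, $2\langle k(0,\ell_0,\cdot),R\rangle$ equals the right side of (10) minus $2\sum_\lambda\rho(\lambda)f(0,\ell_0,\lambda)$. This is (10). ∎

### B.4 One round

Suppose Alice is active and Bob moves the price from $q_{\rm old}$ to $q$. Charlie's log-odds change from $\ell_{\rm old}$ to $\ell$. Define
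$$\beta=\int_{q_{\rm old}}^q\hat\kappa(r)(p(\ell)-p(r))a(r)\,dr,\qquad\text{so that }|\beta|\le\eta.$$

**Claim B.3.** *On Bob's turn, the expected decrease in $W$ is at most $\mathbb E[\beta]$.*

*Proof.* First update Charlie's belief while holding the price at $q_{\rm old}$. The expectation of $W^{\rm Alice}$ is unchanged. By the Pythagorean theorem, the expectation of $W^{\rm Bob}$ falls by $\mathbb E[D^\kappa(\ell\|\ell_{\rm old})]$, and that of $W^{\rm gap}$ rises by $\mathbb E[D^{\hat\kappa}(\ell\|\ell_{\rm old})]$. The rise is at least the fall because $\hat\kappa\ge\kappa$. Moving the price then reduces $W^{\rm gap}$ by exactly $\beta$. ∎

Now condition on Charlie's information just before Alice's turn. Let $\gamma$ be her expected profit on this turn, and let $W^+$ be the potential after it.

**Claim B.4.** *On a following turn, $\gamma+W^+-W-\beta\ge-O(\eta^{1/3})\gamma$.*

*Proof.* By (6), the derivative of $\ln|p(\ell)-p(r)|$ in $r$ is $O(1+1/|\ell-r|)$. Since $|d|>\eta^{-1/3}h$, the quantity $|p(\ell)-p(r)|$ varies by a factor $1+O(\eta^{1/3})$ over $|r-q|\le2h$. Therefore
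$$\gamma=(1+O(\eta^{1/3}))\,\eta\,|p(\ell)-p(q)|\quad\text{and}\quad\beta\le\tfrac12(1+O(\eta^{1/3}))\gamma.\tag{11}$$
Alice's trade changes only $W^{\rm gap}$, which it reduces by at most $\gamma/2$. ∎

On a revealing turn, $|d|+h=O(\Delta)$. Re-index $X$ so that $X_0=x$, and let $\zeta$ be the time until $X+y$ reaches one of the two targets. The mean exit time of a driftless Brownian motion is the product of its distances to the endpoints. Hence
$$\bar\zeta:=\hat{\mathbb E}[\zeta]=(1+O(\eta))\,h(h+2|d|),\qquad\hat{\mathbb E}[\zeta^2]=O(\Delta^2\bar\zeta),\qquad\hat{\mathbb E}[\zeta^{3/2}]=O(\Delta\bar\zeta).\tag{12}$$
The second bound follows from the Markov property, since the mean exit time from any point of the interval is $O(\Delta^2)$. The third follows by Cauchy–Schwarz.

**Claim B.5.** *On a revealing turn,*
$$\gamma+\mathbb E[W^+]-W-\beta\ge-O(\eta^{1/3})\,w(\ell)\bar\zeta,$$
*with an additional error $O(\Delta^2)$ on the first such turn.*

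*Proof.* On the first revealing turn, replacing $\hat\kappa$ by $\kappa$ changes $W^{\rm gap}$ and $\beta$ by $O(\Delta^2)$. So assume $\hat\kappa=\kappa$.

Put $k_0=k(s,x,y)$. Let $u$ be the smaller of $\zeta$ and the time at which $(s+t,X_t)$ hits $\mathcal B_A$. Both $k$ and $f$ vanish on $\mathcal B_A$. So evaluating them at $(s+u,X_u)$ gives the correct value of $W^+$ even if Alice retires. We estimate four quantities.

*Alice's profit.* Whichever target is reached, Charlie's new log-odds lie a distance $|d|$ beyond the new price. By (6) and (12),
$$\gamma=(1+O(\Delta))\,w(\ell)\,\omega(\ell)\,\bar\zeta/2.\tag{13}$$

*Bob's trade.* The interval between $q_{\rm old}$ and $q$ has length at most $(1+O(\eta))h$. So the integral of $|\ell-r|$ over it is at most $(1+O(\eta))\bar\zeta/2$. By (6) and Lemma B.1(2),
$$\beta\le w(\ell)(k_0+O(\Delta))\,\bar\zeta/2.\tag{14}$$

*The gap term.* Before the turn, $W^{\rm gap}=w(\ell)(k_0+O(\Delta))d^2/2$. The turn preserves $|d|$. By (3) and Lemma B.1(2), the expectation of $W^{\rm gap}$ afterward is
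$$w(\ell)\,\hat{\mathbb E}\big[e^{-u/8}(k(s+u,X_u,y)+O(\Delta))\big]\,d^2/2=w(\ell)(k_0+O(\Delta))\,d^2/2.$$
We have $d^2\le\eta^{-1/3}h|d|\le\eta^{-1/3}\bar\zeta$. So the expected change in $W^{\rm gap}$ is $O(\eta^{1/3})w(\ell)\bar\zeta$.

*The other two terms.* Let $P_t\psi(z)=e^{-t/8}\,\mathbb E[\psi(z+B_t)]$. If $\psi$ has supremum and Lipschitz constant $O(1)$, then $P_t\psi=\psi+O(\sqrt t)$. Moreover, (4) and (9) give $P_t(\psi*g)=\psi*g-\frac12\int_0^tP_v\psi\,dv$, and hence
$$\langle P_t\psi,R\rangle=\langle\psi,R\rangle-\frac t2\Big(\psi(y)-\sum_\lambda\rho(\lambda)\psi(\lambda)\Big)+O(t^{3/2}).\tag{15}$$

Multiply Lemma B.1(3) by $R(z)\ge0$ and integrate over $z$. Since $u$ depends only on $X$, we may average over $Z$ first. This gives
$$\langle k(s,x,\cdot),R\rangle\le\hat{\mathbb E}\int_0^ue^{-t/8}\langle P_tj(X_t+\cdot),R\rangle\,dt+\hat{\mathbb E}\big[e^{-u/8}\langle P_uk(s+u,X_u,\cdot),R\rangle\big].$$

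In the following three estimates, we replace slowly varying factors by their values at the start of the turn. Each error is $O(\hat{\mathbb E}[u\Delta+u^{3/2}])=O(\Delta\bar\zeta)$, by Lemma B.1(2) and (12).

- By (9) and $j*g=\omega/2$, the first term on the right is
$$\tfrac12\hat{\mathbb E}[u]\Big(\omega(\ell)-\sum_\lambda\rho(\lambda)\omega(x+\lambda)\Big).$$
- By (15), the second term is
$$\hat{\mathbb E}\big[e^{-u/8}\langle k(s+u,X_u,\cdot),R\rangle\big]-\tfrac12\hat{\mathbb E}[u]\Big(k_0-\sum_\lambda\rho(\lambda)k(s,x,\lambda)\Big).$$
- By the strong Markov property, $f(s,x,\lambda)$ is
$$\hat{\mathbb E}\big[e^{-u/8}f(s+u,X_u,\lambda)\big]+\tfrac12\hat{\mathbb E}[u]\big(\omega(x+\lambda)-k(s,x,\lambda)\big).$$

Insert these into (8). The terms involving $\omega(x+\lambda)$ and $k(s,x,\lambda)$ cancel, leaving
$$\Phi(s,x)\le\hat{\mathbb E}\big[e^{-u/8}\Phi(s+u,X_u)\big]+\tfrac12\hat{\mathbb E}[u](\omega(\ell)-k_0)+O(\Delta\bar\zeta).$$
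We have $\hat{\mathbb E}[u]\le\bar\zeta$ and $k_0\le\omega(\ell)$. By (3), the expected decrease in $W^{\rm Bob}+W^{\rm Alice}$ is therefore at most
$$w(\ell)\big(\omega(\ell)-k_0+O(\Delta)\big)\bar\zeta/2.\tag{16}$$

The leading terms of (14) and (16) add up to that of (13). Together with the estimate of the gap term, this proves the claim. ∎

### B.5 Summing over rounds

Let $\gamma_n\ge0$ be the value of $\gamma$ on Alice's $n$th turn, with $\gamma_n=0$ after retirement. Her expected profit is $\Gamma=\sum_{n\le N}\mathbb E[\gamma_n]$. If $\Gamma\ge V$ we are done, so assume $\Gamma=O(1)$.

The process $w(\ell)$ is a nonnegative supermartingale, being a concave function of Charlie's belief. By (3) and (12), a revealing turn decreases its expectation by
$$w(\ell)\,\hat{\mathbb E}[1-e^{-\zeta/8}]\ge w(\ell)\bar\zeta/10.$$
So the expected sum of $w(\ell)\bar\zeta$ over all revealing turns is $O(1)$.

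Let $W_n$ be the potential just before Alice's $n$th turn. Adding Claims B.2–B.5, with one unmatched term $\beta\le\eta$, gives
$$\Gamma\ge v_A-\mathbb E[W_n]-O(\eta^{1/3})\qquad\text{for every }n\le N.$$
The next claim completes the proof of Lemma 3.2.

**Claim B.6.** *There is an $n\le N$ with $\mathbb E[W_n]=O((\eta^2N)^{-1/3})$.*

*Proof.* Just before a turn on which Alice is active, let
$$M=\mathbb E\big[|Y-p(q)|\ \big|\ \text{Charlie}\big]=2w(\ell)w(q)\cosh(d/2).$$
We first show that $\gamma\ge c\eta^2M^{3/2}$. If $|d|\ge1$, she follows, and (11) gives $\gamma\ge c\eta M\tanh(1/2)$. If $|d|<1$, then $M=O(w(q)^2)$, and (11) or (13) gives $\gamma\ge c\eta h\,w(q)^2\ge c\eta^2w(q)^3$.

Choose $n$ with $\mathbb E[\gamma_n]\le\Gamma/N$. By Jensen's inequality, at that turn
$$\varepsilon:=\mathbb E\big[|Y-p(q)|;\ \text{active}\big]=O\big((\eta^2N)^{-2/3}\big).$$

Let $J=e^{-(2Y-1)q/2}$, so that $|Y-p(q)|=J^2/(1+J^2)$. Since $\Phi$ and $\omega$ are bounded, (6) and (8) give
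$$W_n=O\big(w(\ell)\cosh(d/2)\big)=O\big(\mathbb E[J\mid\text{Charlie}]\big)$$
when Alice is active. It remains to show that $\mathbb E[J;\text{active}]=O(\sqrt\varepsilon)$.

Let $q_0$ be the opening log-odds, and let $\ell_{\min}$ be the lowest log-odds Charlie has held between turns. By induction, after each of Alice's active turns, $q\ge\min(q_0,\ell_{\min})-O(\Delta)$:

- if she follows by buying, she at least undoes Bob's latest trade;
- if she follows by selling, $q$ stays above $\ell$;
- if she reveals, $q$ ends within $O(\Delta)$ of $\ell$.

Stopping when Charlie's log-odds first reach $-r$ or less shows that $\mathbb P[Y=1,\ \ell_{\min}\le-r]\le e^{-r}$. The symmetric statements hold for $Y=0$. Hence $\mathbb P[\text{active},J>t]\le C/t^2$ for all $t>0$.

By the definition of $\varepsilon$, both $\mathbb P[\text{active},J>1]$ and $\mathbb E[J^2;\text{active},J\le1]$ are at most $2\varepsilon$. Therefore
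$$\mathbb E[J;\text{active}]\le\sqrt{2\varepsilon}+\int_0^\infty\min(2\varepsilon,C/t^2)\,dt=O(\sqrt\varepsilon).\qquad∎$$

## C. Details Omitted From Section 4

Constants in this appendix may depend on the information structure. Put $V_\sigma=\mathbb E[D_G(\mu_{\sigma\tau}\|p_0)\mid\sigma]$, and define $V_\tau$ likewise. A *threat* is a strategy that a trader adopts immediately after the opponent makes the first trade of the game, in whichever round that happens.

**Lemma C.1.** *Suppose that $V>0$ and all $\mu_{\sigma\tau}\in(0,1)$. Fix $\nu<\frac12$. Suppose Bob has a threat that holds Alice's expected profit, given each $\sigma$, to at most $\nu V_\sigma+\delta_0$, where $\delta_0\ge0$. Suppose Alice has an analogous threat. Then there is a $(\delta_0+O(\eta))$-equilibrium with error at least $c>0$. The constants depend only on $G$, $p_0$, $\nu$ and the structure.*

*Proof.* Let
$$U_K(\mu)=\max_{|Q-Q_0|\le K}\big(\mu(Q-Q_0)-G^*(Q)+G^*(Q_0)\big).$$
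This is nonnegative and $1$-Lipschitz in $K$. It is at most $D_G(\mu\|p_0)$, with equality exactly when $K\ge|G'(\mu)-Q_0|$.

Choose $K$ slightly below the largest value of $|G'(\mu_{\sigma\tau})-Q_0|$, so that $\frac12\mathbb E[U_K(\mu_{\sigma\tau})\mid\sigma]\ge\nu V_\sigma$ for all $\sigma$, and likewise for all $\tau$. Put $n=\min(N,\lfloor K/(2\eta)\rfloor)$.

Both traders pass until the last $n$ rounds, and answer an early trade with their threat. In the last $n$ rounds they use talk, then trade, with a protocol that announces both signals in $O(1)$ rounds. Since $|Q_{\rm end}-Q_0|\le K$, the error is at least $V-\mathbb E[U_K(\mu_{\sigma\tau})]>0$.

On the path of play, the total expected profit given $(\sigma,\tau)$ is $U_{2\eta n}(\mu_{\sigma\tau})-O(\eta)$. Without an early trade it can never exceed $U_{2\eta n}(\mu_{\sigma\tau})$. Since $\eta^2n=O(\eta)$, Lemma 4.1 shows that it is split equally up to $O(\eta)$, even if one trader deviates. So a deviation without an early trade gains $O(\eta)$.

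An early trade is possible only if $n<N$, in which case $2\eta n\ge K-2\eta$. Then Alice earns at least $\nu V_\sigma-O(\eta)$ by conforming. She learns nothing while waiting, so by trading early she earns at most $\nu V_\sigma+\delta_0$. The same holds for Bob. ∎

*Proof of Theorem 4.4(1).* Choose $\ell_0$ with $j(\ell_0)<0$, and let $p_0=\mu_\varnothing=p(\ell_0)$. Give the traders conditionally independent copies of the binary signal whose log-likelihood ratios are $t\epsilon$ and $-(1-t)\epsilon$, where $t\in[\frac14,\frac34]$.

Let $m_\sigma=V_\sigma-2D_G(\mu_\sigma\|p_0)$. For small $\epsilon$, the quantity (5) is negative, which says that $\mathbb E[m_\sigma]>0$. A second-order expansion gives
$$m_+-m_-=\tfrac12\varphi(p_0)\,\epsilon^2\,(1-2t+o(1)).$$
Fix a small $\epsilon$. By continuity, some $t$ has $m_+=m_-$, and then both are positive.

The threat is never to trade. Against it, Alice earns at most $D_G(\mu_\sigma\|p_0)<V_\sigma/2$. The structure is symmetric, so Lemma C.1 applies with $\delta_0=0$. ∎

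*Proof of Theorem 4.4(2).* The threat is always to repeat the opponent's latest trade. The closing price then does not use $\tau$, so the total expected profit given $\sigma$ is at most $D_G(\mu_\sigma\|p_0)$. This is strictly less than $V_\sigma$, because $\tau$ remains informative given $\sigma$. By Lemma 4.1, Alice gets at most half of it plus $O(\eta+\eta^2N)$. The same holds for Bob, and Lemma C.1 applies. ∎

*Proof of Theorem 4.4(3).* Here $Q$ is the log-odds of the price and $Q_0=0$. Let $F(t)=D_G(\frac12+t\|\frac12)$, so that $F(t)=(2+o(1))t^2$ as $t\to0$. Fix a small $\xi>0$ such that
$$3.8\,F(\xi/1.9)>F(\xi),\qquad\tfrac14F(\xi)+1.4\,F(\xi/2.8)<0.45\,F(\xi),\tag{17}$$
and such that $Q^*:=G'(\frac12+\xi)\le1$.

The signals are bits. The pair $(1,1)$ has probability $\epsilon$, the pairs $(1,0)$ and $(0,1)$ have probability $0.9\epsilon$ each, and $(0,0)$ has the rest. Set $\mu_{11}=\frac12+\xi$, and $\mu_{\sigma\tau}=\frac12$ for the other three pairs.

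On a rectangle with a single row or column, Definition 2.1 holds with equality. On the full rectangle it reads
$$\epsilon F(\xi)+F(\epsilon\xi)\le3.8\,\epsilon F(\xi/1.9).$$
By (17) this holds for small $\epsilon$. So the structure satisfies rectangle substitutes.

Let $b=3\sqrt\epsilon$. We may assume $\eta\le b/10$, since otherwise never trading is a threat with $\delta_0=O(\eta)$. Bob's threat has two stages, and Alice's is symmetric.

1. He sells whenever $Q\ge b$ and otherwise passes, until he has sold $\lceil b/\eta\rceil$ lots.
2. If $\tau=1$ and a private fair coin lands heads, he then buys on each of his next $\lfloor Q^*/\eta\rfloor$ turns, provided the purchase leaves $Q\le Q^*$. In all other cases he passes.

During the first stage, $Q<b+\eta$, each sale has average price at least $\frac12+b/5$, and Bob loses at most $2b$. Fix a pure strategy for Alice. Given $\sigma$, whether and when the first stage ends does not depend on $\tau$. Below, the constants in $O(b)$ are absolute.

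*Case $\sigma=0$.* Here $\mu_{\sigma\tau}=p_0$, so the total expected profit is at most zero. If the first stage never ends, Bob's expected profit is nonnegative. If it ends, his expected profit is at least $b^2/5-\mathbb P[\tau=1\mid\sigma=0]>0$. Either way, Alice earns at most zero.

*Case $\sigma=1$.* Here $V_\sigma=F(\xi)/1.9$. If the first stage never ends, Alice earns at most $O(b)$. Otherwise, suppose it ends with $n$ turns left to Bob.

With probability $0.5/1.9$, we have $\tau=1$ and heads. Since $Q_{\rm end}\le b+(2n+1)\eta$, the total expected profit is then at most
$$U=\int_0^{b+(2n+1)\eta}(\mu_{11}-p(r))^+\,dr\le F(\xi).$$
Bob's purchases earn at least $\sum_{i=1}^n\eta\,(\mu_{11}-p(b+2i\eta))^+\ge U/2-O(b)$. So Alice earns at most $F(\xi)/2+O(b)$.

The complementary event has probability $1.4/1.9$. The transcript is constant on it, and the conditional mean of $Y$ is $\frac12+\xi/2.8$. So Alice earns at most $F(\xi/2.8)+O(b)$ there.

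By (17), her expected profit given $\sigma=1$ is at most $0.45V_\sigma+O(b)$. For small $\epsilon$ this is at most $0.46V_\sigma$. Lemma C.1 now applies with $\nu=0.46$. ∎
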